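# Convergence Rates for Learning k-Term DNF from Very Ambiguous Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouthinon, Soldano and Ventos showed that the version space of k-term k-DNF formulas converges on ambiguous examples. When each attribute is visible independently with probability q, this can take on the order of q^(−k) examples. For known q, we replace compatibility by a signed score. The resulting version space reaches accuracy ε after exp(O((√(kL)+L)/q))·ln(2|H|) examples, where L = ln(16/ε) and H is the hypothesis space. This holds for k terms of any length, every distribution and arbitrary label noise. For small ε and large k/L, the exponent is optimal up to a constant factor in two cases: for k-term DNF at every fixed q, and for k-term k-DNF when √(2L/k) ≤ q ≤ min(10⁻⁵, 1/ln k). For fixed q ≥ 1/2 we also determine, up to logarithmic factors, how the exponent depends on the number of terms that share an attribute. The results concern the number of examples, not running time.

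**Keywords:** Propositional concept learning, Ambiguity, Incomplete data, Version space.

## 1 Introduction

We study how many incomplete examples are needed to separate the good DNF hypotheses from the bad ones. Following Mitchell (1982) and Hirsh (1994), Bouthinon, Soldano & Ventos (2009) keep a hypothesis as long as it is *compatible* with each example, meaning that it correctly classifies some completion of that example. Their Proposition 6 states that this version space converges for k-term k-DNF, provided that every k-tuple of values of a valid instance has some chance of being observed with the label of that instance.

No rate follows from that assumption alone, since the chance can be arbitrarily small. We therefore work with the hiding process used in their experiments: each attribute is blocked independently with probability $p$ and stays visible with probability $q=1-p$. Compatibility is then slow. Take the target $\neg x_{k+1}$, let all instances be valid, and give probability $1/2$ to the all-ones instance. The hypothesis $\neg x_{k+1}\vee(x_1\wedge\dots\wedge x_k)$ has error at least $1/2$. Yet it survives until a single example shows all of $x_1,\dots,x_k$, which takes $\Omega(q^{-k})$ examples.

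To see how to do better, suppose we describe mushrooms, with $p=1/2$, and want the frequency of the term *spotted* ∧ *ringed* ∧ *tall*. Give an incomplete description the score $+1$ if an even number of these properties are seen to fail, and $-1$ otherwise. A mushroom satisfying the term always scores $1$, and any other mushroom scores $0$ on average. So the mean score estimates the frequency, however long the term is.

We extend such scores to disjunctions of $k$ terms and to every known $p$. At fixed $p$ and fixed accuracy, this lowers the factor $q^{-k}$ to $\exp(O(\sqrt k))$. It also removes the bound on term length and the assumption that some hypothesis is correct (Proposition 4).

We then prove lower bounds for every selection method (Proposition 5). For terms of unrestricted length they match at every fixed $p$. For terms of length at most $k$ they match in a range of very high ambiguity.

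## 2 Scores of DNF formulas on ambiguous examples

A pair $(x,y)\in\{0,1\}^n\times\{0,1\}$ is drawn from an unknown distribution. The learner receives $(\tilde x,y)$, where $\tilde x$ is obtained by replacing each $x_i$ by "?" with probability $p$, independently of everything else. Examples are i.i.d., and $p\in(0,1)$ is known.

Errors are measured on complete instances: $\mathrm{err}(h)=\Pr[h(x)\ne y]$. For a hypothesis space $H$, put $\mathrm{opt}=\min_{h\in H}\mathrm{err}(h)$. Throughout, $\varepsilon\in(0,1)$ is the required accuracy and

$$L=\ln(16/\varepsilon).$$

A *k-term DNF* has at most $k$ terms. It is a *k-term k-DNF* if each term has at most $k$ literals. It is *read-g* if each attribute occurs in at most $g$ terms. The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

**Definition 1 (score)**
*An $(\eta,B)$-score for $f:\{0,1\}^n\to\mathbb R$ is a function $\varphi:\{0,1,?\}^n\to[-B,B]$ such that $|\mathbb E[\varphi(\tilde x)\mid x]-f(x)|\le\eta$ for every $x$.*

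The case of one term is known from population recovery (see Section 6). We use it in the following form. All proofs, including this one, are in the Annex.

**Proposition 1**
*For $0<\eta<1$, every conjunction has an $(\eta,\eta^{-2/q})$-score. If $p\le1/2$, it has a $(0,1)$-score.*

Inclusion–exclusion writes a k-term DNF as a combination of conjunctions, with total weight $2^k-1$. An approximate combination has much smaller weight.

**Proposition 2**
*Every k-term DNF has an $(\varepsilon/8,B)$-score with $\ln B=(9\sqrt{kL}+15L)/q$.*

When attributes are shared by few terms, a blocked example gives a rough count of the true terms. The combination then only needs to be accurate when this count is small.

**Proposition 3**
*If $p\le1/2$, every read-g k-term DNF has an $(\varepsilon/8,B)$-score with*

$$\ln B=O\big((kgL^2)^{1/3}\ln^{4/3}(3k)+L\big).$$

## 3 Selecting DNF from ambiguous examples

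The error of $h$ on $(x,y)$ is $y+(1-2y)h(x)$. Algorithm 1 replaces $h(x)$ by its score and keeps the hypotheses whose estimated error is nearly minimal. It examines all of $H$.

**Algorithm 1: scored version space**

```
input   H, ε, examples (x̃_1,y_1),...,(x̃_m,y_m)
output  a subset V of H
begin
  for each h in H do
     φ_h  ← the score of Proposition 2 (or 3, when it applies)
     E(h) ← mean over i of  y_i + (1 − 2 y_i) φ_h(x̃_i)
  end for
  return V = { h in H : E(h) ≤ min E + ε/2 }
end
```

## 4 Convergence

A version space must retain the target and eventually discard every bad hypothesis. The next definition makes both requirements quantitative.

**Definition 2 (ε-convergence)**
*A set $V\subseteq H$ is ε-convergent if it contains every $h\in H$ of error $\mathrm{opt}$, and all its members have error at most $\mathrm{opt}+\varepsilon$.*

**Proposition 4 (rate of convergence)**
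*Let $H$ be any nonempty set of k-term DNF, and let $0<\delta<1$. For every distribution of $(x,y)$, Algorithm 1 returns an ε-convergent set with probability at least $1-\delta$ once*

$$m\ \ge\ M\ln\frac{2|H|}{\delta},\qquad \ln M=\frac{18\sqrt{kL}+33L}{q}.$$

*If $p\le1/2$ and all members of $H$ are read-g, the scores of Proposition 3 allow $\ln M=O\big((kgL^2)^{1/3}\ln^{4/3}(3k)+L\big)$.*

For k-term k-DNF we have $\ln|H|=O(k^2\ln(2n))$. At fixed $p,\varepsilon,\delta$, it is therefore enough to have $\exp(O(\sqrt k))\ln(2n)$ examples.

We also recover exact convergence. Suppose the labels come from a target in $H$, and $\varepsilon$ is smaller than the probability of every valid instance. Then every member of $V$ agrees with the target on all valid instances.

We now turn to optimality.

**Definition 3 (hard pair)**
*Given $p$ and $\varepsilon$, a pair $h_1,h_2$ is M-hard if, for every $H$ containing both, each of the following tasks needs at least $M$ examples to succeed with probability $2/3$:*

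1. *returning an ε-convergent subset of $H$, for every distribution whose labels are given without noise by a member of $H$;*
2. *returning a classifier of error at most $\mathrm{opt}+\varepsilon$, not necessarily in $H$, for every distribution of $(x,y)$.*

**Proposition 5 (lower bounds)**
*Let $\varepsilon\le1/21$.*

*(a) If $q\le10^{-5}$ and $k\ge2L/q^2$, there is an M-hard pair of monotone read-1 k-term k-DNF on at most $2k^2$ attributes, with*

$$\ln M\ge c\,k^{-2000q}\,\frac{\sqrt{kL}}{q}.$$

*(b) For every $p\in(0,1)$ there is $c_p>0$ with the following property. For each integer $g$ with $2\le g\le c_p\sqrt{k/L}$, there is an M-hard pair of monotone read-g k-term DNF on $k^{O(g)}$ attributes, with*

$$\ln M\ge c_p\,(kgL^2)^{1/3}.$$

Consider the best factor $M$ that any method can achieve in a statement like Proposition 4. Taking $H=\{h_1,h_2\}$ gives the following table, for $\varepsilon\le1/21$ and $k/L$ large enough. The second row uses the largest $g$ allowed in (b).

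| Hypotheses | Conditions | Best $\ln M$ |
|---|---|---|
| k-term k-DNF | $\sqrt{2L/k}\le q\le\min(10^{-5},1/\ln k)$ | $\Theta(\sqrt{kL}/q)$ |
| k-term DNF | any fixed $p$ | $\Theta_p(\sqrt{kL})$ |
| read-g k-term DNF | fixed $p\le1/2$, $\ 2\le g\le c_p\sqrt{k/L}$ | $(kgL^2)^{1/3}$, up to a factor $O_p(\ln^{4/3}k)$ |

The formulas of the second row have many attributes, but a polynomial factor in $n$ cannot absorb their difficulty. Fix $p$ and $\varepsilon$, and take $g=\lfloor\sqrt k/\ln^2k\rfloor$. Then $\ln n=O(\sqrt k/\ln k)$, while $\ln M=\Omega(\sqrt k/\ln^{2/3}k)$. Hence $n^{O(1)}\exp(O(\sqrt k/\ln k))$ examples suffice for neither task.

## 5 Hard problems

Both lower bounds come from signed measures that blocking almost cancels. For a signed measure $\mu$ on instances, let $\|\mu\|$ be its $\ell_1$ norm and $\tilde\mu$ its image under blocking.

**Definition 4 (witness)**
*For $\tau>0$, a τ-witness for a DNF $F$ is a signed measure $\mu$ such that $\|\mu\|\le7$, $\|\tilde\mu\|\le\tau$, and the restriction of $\mu$ to $\{F=0\}$ is a probability distribution.*

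The last condition places all the negative mass on instances satisfying $F$. This is what gives hard problems without label noise.

**Proposition 6**
*Let $F$ have a τ-witness with $\tau\le1/36$. Let $\varepsilon\le1/21$ and $u=\lfloor\log_7(1/(3\varepsilon))\rfloor$. Let $h_1$ and $h_2$ each be a disjunction of $u$ copies of $F$, all $2u$ copies using disjoint attributes. Then this pair is $\tau^{-u/2}$-hard.*

### 5.1 Disjoint terms and high ambiguity

When $q$ is small, a term of length $O(q^{-2})$ can conceal its truth value except with probability $e^{-\Omega(1/q)}$. A disjunction of $s$ terms raises this probability to a power close to $\sqrt s$.

**Proposition 7**
*If $q\le10^{-5}$ and $s\ge q^{-2}$, some monotone read-1 s-term s-DNF has a τ-witness with $\tau=\exp(-c\,s^{1/2-2000q}/q)\le1/36$.*

### 5.2 Shared attributes and any level of ambiguity

For fixed $p$, we let each false attribute falsify a set of terms of random size. The sets are disjoint, so the formula is false exactly when their sizes add up to the number of terms. Blocking hides some of the sets, and their sizes mask the total.

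**Proposition 8**
*For every $p\in(0,1)$ there is $s_0(p)$ with the following property. If $1\le d\le t$ are integers and $s=dt\ge s_0(p)$, some monotone read-2d s-term DNF on $s^{O(d)}$ attributes has a τ-witness with $\tau=\exp(-c\,p\,(sd)^{1/3})\le1/36$.*

## 6 Related work

Blocking processes were studied by Schuurmans & Greiner (1997), and general masking by Michael (2010). Ben-David & Dichterman (1998) and Decatur & Gennaro (1995) learn k-DNF from partial or noisy examples through statistics of k-tuples. Like compatibility, this costs a factor exponential in $k$. We know of no earlier bound with exponent $o(k)$ and only logarithmic dependence on $|H|$ for the tasks of Definition 3.

The closest results concern *lossy population recovery*, which amounts to estimating the probability of one conjunction. Dvir et al. (2012) introduced it, and Moitra & Saks (2013) solved it with polynomial cost at every fixed $p$. De, O'Donnell & Servedio (2017) and Polyanskiy, Suresh & Wu (2017) obtained the sharp cost $(1/\varepsilon)^{\Theta(1/q)}$. Proposition 1 restates this upper bound, and our integral is an explicit version of the three-lines argument of De et al. The division into low and high frequencies in the proof of Proposition 8 follows their lower bound for bit-flip noise.

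Approximate inclusion–exclusion is due to Linial & Nisan (1990) and Kahn, Linial & Samorodnitsky (1996). Approximations of OR with small weight were studied by Huang & Viola (2019). Proposition 2 combines such an approximation with population recovery. The new constructions are those of Propositions 3, 7 and 8.

Our interpolation weights are a variant of the dual polynomial of Špalek (2008). Composing two such objects is the method used for the AND–OR tree by Bun & Thaler (2013) and Sherstov (2013), and one-sided versions appear in Sherstov (2015). Those results concern degree, whereas we need a bound on statistical distance after blocking.

Kou, Wang & Meka (2027) determine the sample complexity of halfspaces with a margin under the same blocking process. Their lower bound also matches moments on quadratically spaced points, and uses noise that cancels only when all coordinates are seen. Their learner pays $q^{-j}$ for monomials of degree $j$. Applied to pointwise approximations of k-term k-DNF, which can require degree $\Omega(k)$, that correction would again be exponential in $k$.

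## 7 Perspectives and Conclusion

Under independent blocking at a fixed known rate, signed scores reduce the exponent of convergence from $k$ to $\sqrt k$ at fixed accuracy. They also handle long terms and noisy labels. The exponent $\sqrt k$ is optimal for k-term DNF. For k-term k-DNF, Proposition 5(a) shows that no smaller power of $k$ works for all fixed $p$. We have not determined the best power for that subclass at a given $p$.

Our lower bounds do not cover a learner that has noise-free labels and only needs to return one arbitrary classifier. It also remains to be seen whether the scores can usefully guide a greedy search such as that of LEa, the algorithm of Bouthinon et al.

## Annex: Proofs

### Proposition 1

For $\lambda>0$, put

$$\kappa(w)=\frac{e^{\lambda(w-1)}}{w(w-1)}.$$

For an integer $D\ge0$, the function $(1-1/w)^D\kappa(w)$ has the following two properties.

- **(R1)** Its only possible pole in $\operatorname{Re}w>0$ is $w=1$, with residue $\mathbf 1[D=0]$.
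- **(R2)** At $w=1/2+it$ its modulus is $e^{-\lambda/2}/(1/4+t^2)$. So its integral over any part of this line, divided by $2\pi$, has modulus at most $e^{-\lambda/2}$.

A contradictory conjunction has the score $0$. For any other conjunction, let $D$ count its literals that are false in $x$, and let $\tilde D$ count those seen to be false. Then $\tilde D\sim\mathrm{Bin}(D,q)$, so $\mathbb E z^{\tilde D}=(p+qz)^D$. If $p\le1/2$, it follows that $(-p/q)^{\tilde D}$ is a $(0,1)$-score.

If $p>1/2$, take $\lambda=2\ln(1/\eta)$ and

$$\varphi(\tilde x)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}w=1/q}\Big(1-\frac1{qw}\Big)^{\tilde D}\kappa(w)\,dw,$$

with the line oriented upwards. At $w=1/q+it$ we have $|1-1/(qw)|\le1$ and $|w(w-1)|\ge1+t^2$. Hence $|\varphi|\le e^{\lambda/q}=\eta^{-2/q}$.

Taking the expectation replaces the first factor by $(1-1/w)^D$. Move the line to $\operatorname{Re}w=1/2$, which is allowed because the integrand is $O(t^{-2})$ in the strip. By (R1) and (R2), the expectation is within $e^{-\lambda/2}=\eta$ of $\mathbf 1[D=0]$. ∎

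### Proposition 2

Let $T_1,\dots,T_k$ be the terms, $Y=\sum_jT_j(x)$, and $T_J=\prod_{j\in J}T_j$. Take $\lambda=2L$ and $\rho=2+\sqrt{k/\lambda}$. Let $\Gamma$ be the right half of the circle $|w-1/2|=\rho$, oriented counterclockwise. We have

$$(1-1/w)^Y=\prod_j(1-T_j/w)=\sum_J(-1/w)^{|J|}T_J.$$

Close $\Gamma$ with its diameter. Then (R1) and (R2) give

$$\Big|\mathbf 1[Y=0]-\sum_Ja_JT_J(x)\Big|\le e^{-L},\qquad a_J=\operatorname{Re}\frac1{2\pi i}\int_\Gamma(-1/w)^{|J|}\kappa(w)\,dw.$$

The arc has length $\pi\rho$. On it, $|w|\ge\rho$, $|w-1|\ge1$ and $\operatorname{Re}(w-1)\le\rho$. Therefore

$$\sum_J|a_J|\le(1+1/\rho)^ke^{\lambda\rho}\le\Lambda:=\exp\big(2\sqrt{2kL}+4L\big).$$

Each $T_J$ is a conjunction. Let $\varphi_J$ be its score from Proposition 1, with $\eta=e^{-L}/\Lambda$. Then $1-\sum_Ja_J\varphi_J$ is a score for the DNF, with bias at most $2e^{-L}=\varepsilon/8$. Its modulus is at most $1+\Lambda\eta^{-2/q}$, and

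$$\ln(1+\Lambda\eta^{-2/q})\le\frac{3L+3\ln\Lambda}q\le\frac{9\sqrt{kL}+15L}q.\qquad∎$$

### Proposition 3

If $L>k$, Proposition 2 suffices. Assume $L\le k$, and keep the notation $Y,T_J$. Put $\eta=e^{-L}$ and

$$N=\big\lceil C\,(kg\ln(3k))^{2/3}L^{1/3}\big\rceil\ge L,$$

with $C$ large. We use two published results.

- The OR of $N$ bits has a pointwise $\eta$-approximation of degree $O(\sqrt{N\ln(1/\eta)})$ (Buhrman et al., 1999).
- If $X_1,\dots,X_k\ge0$ are functions of independent variables, each of which affects at most $g$ of them, then $\mathbb E\prod_jX_j\le\prod_j(\mathbb EX_j^g)^{1/g}$ (Finner, 1992; see Gavinsky et al., 2015, for related tail bounds).

*A polynomial for small counts.* Symmetrizing the first result gives a univariate polynomial $Q$ of degree $d\le\min(N,O(\sqrt{NL}))$ with $|Q(i)-\mathbf 1[i=0]|\le\eta$ for $i=0,\dots,N$. Newton's formula reads

$$Q(Y)=\sum_{j\le d}\Delta^jQ(0)\sum_{|J|=j}T_J,$$

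where the forward differences satisfy $|\Delta^jQ(0)|\le2^{j+1}$. So $Q(Y)$ is a combination of conjunctions of total weight at most $\Lambda:=2(2k+1)^d$. In particular, $|Q(Y)|\le\Lambda$ for every $x$.

*A filter for large counts.* Let $S(\tilde x)$ be the sum of the $(0,1)$-scores of the terms. Given $x$, its mean is $Y$. Finner's inequality and Hoeffding's lemma give $\mathbb E e^{\theta(S-Y)}\le e^{kg\theta^2/2}$ for all real $\theta$. Each of the events $S-Y\ge N/2$ and $S-Y\le-N/2$ therefore has probability at most

$$e^{-N^2/(8kg)}\le\eta/\Lambda.$$

The last inequality follows from $\ln(\Lambda/\eta)=O(\sqrt{NL}\ln(3k))$ and the choice of $N$.

Put $\Phi(x)=\Pr[S\le N/2\mid x]$. Then $Q(Y)\Phi(x)$ is within $2\eta=\varepsilon/8$ of $\mathbf 1[Y=0]$, because:

- if $Y=0$, then $|Q(Y)-1|\le\eta$ and $1-\Phi\le\eta/\Lambda$;
- if $1\le Y\le N$, then $|Q(Y)|\le\eta$;
- if $Y>N$, then $\Phi\le\eta/\Lambda$.

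*A score for the product.* For a satisfiable conjunction $T$, let $x^T$ be $x$ with the attributes of $T$ overwritten so as to satisfy $T$. Then $T(x)\Phi(x)=T(x)\Phi(x^T)$.

By averaging over the blocking of the overwritten attributes, we see that $\Phi(x^T)$ is the mean of a $[0,1]$-valued function of the entries of $\tilde x$ outside $T$. Given $x$, this function is independent of the $(0,1)$-score of $T$. Their product is thus a $(0,1)$-score for $T\Phi$.

By linearity, $1-Q(Y)\Phi$ has a $(0,1+\Lambda)$-score. Finally, $\ln\Lambda=O(\sqrt{NL}\ln(3k))=O((kgL^2)^{1/3}\ln^{4/3}(3k))$. ∎

### Proposition 4

We may assume $B\ge1$. Each summand of $E(h)$ lies in an interval of length at most $3B$, and its mean is within $\varepsilon/8$ of $\mathrm{err}(h)$. By Hoeffding's inequality, $|E(h)-\mathrm{err}(h)|\le\varepsilon/4$ for all $h\in H$, except with probability

$$2|H|\exp\big(-m\varepsilon^2/(288B^2)\big).$$

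Since $288/\varepsilon^2\le e^{3L}$, this is at most $\delta$ when $m\ge B^2e^{3L}\ln(2|H|/\delta)$. Propositions 2 and 3 now give the stated values of $M$.

On the good event, $|\min E-\mathrm{opt}|\le\varepsilon/4$. An optimal $h$ has $E(h)\le\mathrm{opt}+\varepsilon/4\le\min E+\varepsilon/2$, so it belongs to $V$. Every $h\in V$ has $\mathrm{err}(h)\le\min E+3\varepsilon/4\le\mathrm{opt}+\varepsilon$. ∎

### Proposition 6

Let $G$ be the disjunction of $u$ copies of $F$, and let $\mu$ be the $u$-th tensor power of the witness. Then $\|\mu\|\le7^u$ and $\|\tilde\mu\|\le\tau^u$. The restriction of $\mu$ to $\{G=0\}$ is a probability distribution $\nu$.

Let $a$ and $b$ be the masses of the negative part $\mu^-$ and the positive part $\mu^+$. We have $1\le b\le7^u$. Blocking preserves total mass, so $|a-b|\le\tau^u$, and in particular $a>0$. Put $P=\mu^-/a$ and $P'=\mu^+/b$. Then

$$P(G=0)=0,\qquad P'(G=0)=1/b\ge3\varepsilon,\qquad\|\tilde P-\tilde P'\|\le\frac{\tau^u+|a-b|}b\le2\tau^u.$$

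Write $h_1=G(x')$ and $h_2=G(x'')$. In each problem below the label is a fair coin, and $(x',x'')$ has the indicated law.

| Problem | Positive examples | Negative examples |
|---|---|---|
| I | $P\otimes P'$ | $\nu\otimes\nu$ |
| II | $P'\otimes P$ | $\nu\otimes\nu$ |
| III | $P\otimes P'$ | $P'\otimes P$ |
| IV | $P'\otimes P$ | $P\otimes P'$ |

Samples of $m$ blocked examples from I and II are at total variation distance at most $2m\tau^u$. The same holds for III and IV.

In I, $h_1$ has error $0$ and $h_2$ has error at least $3\varepsilon/2$. In II their roles are exchanged. So testing whether $h_1$ belongs to an ε-convergent set distinguishes I from II.

In III and IV, $\mathrm{opt}\le1/2-3\varepsilon/2$, as shown by $h_1$ and $h_2$ respectively. The errors of any classifier in III and IV add up to $1$. So testing whether the returned classifier has error below $1/2$ in III distinguishes III from IV.

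In both cases, success with probability $2/3$ requires $2m\tau^u\ge1/3$. Hence $m\ge\tau^{-u}/6\ge\tau^{-u/2}$. ∎

### Interpolation weights

For every integer $R\ge1$ there is a function $\psi_R:\mathbb Z\to\mathbb R$, supported in $[0,100R^2]$, such that

$$\psi_R(0)=1,\qquad\sum_{i\ge1}|\psi_R(i)|\le2,\qquad\sum_i\psi_R(i)f(i)=0\ \text{ for every polynomial $f$ of degree}\le R.\tag{1}$$

To construct it, express $f(0)$ by Lagrange interpolation at the $R+1$ nodes $1$ and $100j^2$, $1\le j\le R$. At each node, let $\psi_R$ be minus the interpolation coefficient. Then

$$|\psi_R(100i^2)|=\frac1{100i^2-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{100i^2-1}\cdot\frac{2\,R!^2}{(R-i)!\,(R+i)!}\le\frac2{99i^2}.$$

These values sum to less than $1/2$. Taking $f=1$ then gives $|\psi_R(1)|\le3/2$, which proves (1).

### Proposition 7

*Parameters.* Put

$$r=\Big\lfloor\frac1{1000q}\Big\rfloor,\quad\ell=\Big\lceil\frac2r\log_3s\Big\rceil,\quad b=3^{\ell+1},\quad R=\Big\lfloor\sqrt{\frac s{200b}}\Big\rfloor,\quad N=200R^2.$$

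We have $r\ge100$, $s\ge(1000r)^2$ and $b\le9s^{2/r}$. Also $s^{1/2-1/r}\ge(1000r)^{1-2/r}\ge790r$. Hence

$$R\ge s^{1/2-1/r}/50\ge r.\tag{2}$$

Let $F$ consist of $N$ groups of $b$ monotone terms, on disjoint attributes, each term having length $100\ell r^2$. There are $Nb\le s$ terms. Their length is at most $100r^2+200r\log_3s\le s$.

*One term.* On $K=100r^2$ attributes, let $U_i$ be the uniform distribution on strings with $i$ zeros, and put $\sigma=\sum_i\psi_r(i)U_i$. The $U_i$-probability of a pattern on $j$ given attributes is a polynomial of degree $j$ in $i$. By (1), every marginal of $\sigma$ on at most $r$ attributes vanishes. Therefore

$$\|\tilde\sigma\|\le3\Pr[\mathrm{Bin}(K,q)>r]\le3\Big(\frac{eKq}{r+1}\Big)^{r+1}\le3(e/10)^{r+1}\le3^{-r}.$$

The measure $\sigma^{\otimes\ell}$ has total mass $0$, norm at most $3^\ell$, and mass $1$ at the all-ones string. Normalize its positive and negative parts to distributions $\gamma_1$ and $\gamma_0$. The term is never true under $\gamma_0$, and it is true with probability at least $3^{-\ell}$ under $\gamma_1$. Moreover, $\|\tilde\gamma_1-\tilde\gamma_0\|\le3^{-r\ell}$.

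*One group.* Put $\alpha_i=\gamma_i^{\otimes b}$ and $\Delta=\alpha_1-\alpha_0$. Let $\omega$ be the restriction of $\alpha_1$ to the event that all terms of the group are false. Under $\alpha_0$ this event is certain. We have

$$\|\omega\|\le e^{-3}<\frac1{20},\qquad N\|\tilde\Delta\|\le Nb\,3^{-r\ell}\le s\,3^{-r\ell}\le3^{-r/2}.$$

*Many groups.* For $N/2\le N'\le N$, define $\Psi_{N'}=\sum_i\psi_R(i)V_i$ on $N'$ groups. Here $V_i$ gives the law $\alpha_1$ to $i$ uniformly chosen groups and $\alpha_0$ to the others.

Substitute $\alpha_1=\alpha_0+\Delta$ and expand. The product that has $\Delta$ on a given set of $j$ groups has coefficient $\sum_i\psi_R(i)\binom ij/\binom{N'}j$. This coefficient is zero for $j\le R$, and its modulus is always at most $3$. Thus

$$\|\Psi_{N'}\|\le3,\qquad\|\tilde\Psi_{N'}\|\le3\sum_{j>R}(N\|\tilde\Delta\|)^j\le6\cdot3^{-rR/2}.\tag{3}$$

*Correction on $\{F=0\}$.* The measure $\Psi_N$ may be negative on parts of $\{F=0\}$, so we correct it. Let $\Omega_j$ put $\omega$ on $j$ uniformly chosen groups and $\alpha_0$ on the others. For $j\le N/2$, let $\Theta_j$ put $\omega$ on $j$ uniformly chosen groups and $\Psi_{N-j}$ on the others. The restriction of $\Theta_j$ to $\{F=0\}$ is $\sum_i\psi_R(i)\Omega_{i+j}$.

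Define $\beta_j$ by the identity of power series

$$\sum_j\beta_jz^j=\Big(\sum_i\psi_R(i)z^i\Big)^{-1}.$$

Since $\sum_{i\ge1}|\psi_R(i)|4^{-i}\le1/2$, a geometric expansion gives $\sum_j|\beta_j|4^{-j}\le2$.

Put $\mu_0=\sum_{j\le N/2}\beta_j\Theta_j$. By (3) and $\|\omega\|<1/20$, we have $\|\mu_0\|\le6$ and $\|\tilde\mu_0\|\le12\cdot3^{-rR/2}$.

In the restriction of $\mu_0$ to $\{F=0\}$, the coefficients of $\Omega_1,\dots,\Omega_{N/2}$ cancel. This restriction is therefore $\Omega_0+\zeta$, where

$$\|\zeta\|\le\sum_{i+j>N/2}|\beta_j|\,|\psi_R(i)|\,20^{-i-j}\le3\cdot5^{-N/2}.$$

Take $\mu=\mu_0-\zeta$. Its restriction to $\{F=0\}$ is the probability distribution $\Omega_0$, and $\|\mu\|\le7$. By (2),

$$\|\tilde\mu\|\le12\cdot3^{-rR/2}+3\cdot5^{-100R^2}\le e^{-rR/2}\le\exp(-r\,s^{1/2-1/r}/100).$$

Since $r\ge1/(2000q)$, the claim holds with $c=1/200000$. ∎

### Proposition 8

*The formula.* Let $\mathcal A$ be the family of subsets of $\{1,\dots,s\}$ of size at most $2d$, and put $K=\lceil(8/p)\ln(2|\mathcal A|)\rceil$. The attributes are $x_{i,A,l}$, for $1\le i\le t$, $A\in\mathcal A$ and $1\le l\le K$. For large $s$, there are $s^{O(d)}$ of them. The $j$-th term of $F$ is the conjunction of all $x_{i,A,l}$ with $j\in A$. Thus $F$ is monotone and read-$2d$.

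Encode a tuple $(A_1,\dots,A_t)\in\mathcal A^t$ as follows. For each $i$, choose $l$ uniformly and independently, and set $x_{i,A_i,l}=0$. Set all other attributes to $1$. Then $F=0$ exactly when the sets $A_i$ cover $\{1,\dots,s\}$.

*Blocking hides whole sets.* Consider the attributes with first index $i$. Let $\pi$ be the law of their blocked values when they all equal $1$. For a pattern $o$ without a visible zero, let $n_A(o)$ count the question marks among the $K$ attributes belonging to $A$. If $A_i=A$, the probability of observing $o$ is $\pi(o)\,n_A(o)/K$.

By Chernoff's bound, the event that $n_A\ge pK/2$ for all $A$ has $\pi$-probability at least $1-|\mathcal A|e^{-pK/8}\ge1/2$. Let $\pi_0$ be $\pi$ conditioned on this event. Whatever $A_i$ is, the law of the observation is pointwise at least $(p/4)\pi_0$.

Encoding followed by blocking can therefore be simulated in two stages. First delete each $A_i$ independently with probability $p/4$. Then apply a randomized map to what remains. The second stage cannot increase the norm of a signed measure.

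*The witness.* Let $Z_j$ be the law of a sum of $j$ independent uniform variables on $\{0,\dots,2d\}$. The sequence $Z_t$ is log-concave and symmetric about $s$. Hence $Z_t(s)=\max Z_t\ge1/(2s+1)$.

Put $R=\lceil(sd)^{1/3}\rceil\ge d$ and $\psi=\psi_R$. Give each size vector $a\in\{0,\dots,2d\}^t$ the weight

$$\frac{\psi(s-\sum_ia_i)}{(2d+1)^t\,Z_t(s)}.$$

This weight is zero when $\sum_ia_i>s$. Spread it uniformly over the tuples of pairwise disjoint sets with sizes $a$. Let $\mu$ be the image of this signed measure under the encoding.

We have $F=0$ exactly when $\sum_ia_i=s$. On that event $\mu$ is nonnegative and has mass $\psi(0)=1$. Moreover, $\|\mu\|\le\sum_v|\psi(v)|Z_t(s-v)/Z_t(s)\le3$.

*Deleting $j$ sets.* Fix the indices of $j$ deleted sets. Given all the sizes, the remaining sets are uniform among disjoint sets of their own sizes, so their law does not depend on the deleted sizes. A remaining size vector with sum $v$ has total weight

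$$\frac{(\psi*Z_j)(s-v)}{(2d+1)^{t-j}Z_t(s)}.$$

By Fourier inversion, the marginal on the remaining sets has norm at most

$$(2s+1)\max_{|\theta|\le\pi}|\hat\psi(\theta)|\,|\chi(\theta)|^j,\tag{4}$$

where $\hat\psi(\theta)=\sum_v\psi(v)e^{iv\theta}$ and $\chi(\theta)=(2d+1)^{-1}\sum_{v=0}^{2d}e^{iv\theta}$.

For $|\theta|\le1/(1000R)$, Taylor's formula and (1) give

$$|\hat\psi(\theta)|\le3\,\frac{(100R^2|\theta|)^{R+1}}{(R+1)!}\le3(e/10)^{R+1}\le3^{-R}.$$

For the other values of $\theta$, we use $|\hat\psi|\le3$ and $|\chi(\theta)|\le e^{-cd^2/R^2}$. To check the latter, distinguish two cases.

- If $(2d+1)|\theta|\ge2\pi$, summing the geometric series gives $|\chi|\le1/2$.
- Otherwise $d|\theta|\le\pi$. For independent uniform $v,v'\in\{0,\dots,2d\}$,
$$1-|\chi|^2=\mathbb E[1-\cos((v-v')\theta)]\ge\frac{2\theta^2}{\pi^2}\,\mathbb E\big[(v-v')^2\,\mathbf 1_{|v-v'|\le d}\big]\ge c\,d^2\theta^2.$$

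So (4) is at most $(2s+1)(3^{-R}+3e^{-cjd^2/R^2})$. Average over $j\sim\mathrm{Bin}(t,p/4)$, and use $td^2/R^2=sd/R^2\ge R/8$. This gives

$$\|\tilde\mu\|\le(2s+1)\big(3^{-R}+3e^{-cpR}\big).$$

Since $R\ge(sd)^{1/3}\ge s^{1/3}$, the claim follows for $s\ge s_0(p)$, after decreasing $c$. ∎

### Proposition 5

The integer $u$ of Proposition 6 satisfies $L/8\le u\le L$.

(a) Take $s=\lfloor k/u\rfloor\ge k/(2u)\ge q^{-2}$. Propositions 7 and 6 give a pair of monotone read-1 k-term k-DNF, on at most $2k^2$ attributes, with

$$\ln M\ge c\,u\,s^{1/2-2000q}/q\ge c\,k^{-2000q}\sqrt{kL}/q.$$

(b) Take $d=\lfloor g/2\rfloor$, $t=\lfloor k/(ud)\rfloor$ and $s=dt$. We have $k/u\ge g^2/c_p^2$. For $c_p$ small enough, this ensures $t\ge d$ and $s\ge k/(2u)\ge s_0(p)$. Propositions 8 and 6 give a pair of monotone read-g k-term DNF, on $k^{O(g)}$ attributes, with

$$\ln M\ge c\,p\,u\,(sd)^{1/3}\ge c\,p\,(kgL^2)^{1/3}.$$

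Decreasing $c_p$ if necessary completes the proof. ∎
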